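\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[Efficiency-admissible weights]{Efficiency-admissible weights of quantile correlation tests for the logistic family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G10, 62G20, 62C15, 34B24}
\keywords{Correlation test, limiting Pitman efficiency, complete class, logistic distribution, Wasserstein distance.}

\begin{abstract}
We determine how far the weighted quantile correlation tests for the logistic location and location-scale families can be improved by changing the weight, if no loss is allowed against any local alternative. Weights are measures of full support satisfying Cs\"org\H o's integrability condition, and tests are compared by their Pitman efficiency as the level tends to zero. No weight is fully efficient in more than two independent directions, and a weight is admissible exactly when it attains this bound. The weight $6t(1-t)$ of de Wet and of Balogh and Krauczi is inadmissible for both families. We find all its improvements explicitly: they arise by adding one or two point masses.
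\end{abstract}

\maketitle

\section{Introduction}

The logistic distribution
\begin{equation}\label{eq:logistic}
G(x)=\frac1{1+e^{-x}},\qquad x\in\mathbb R,
\end{equation}
has the quantile function $Q(t)=\ln(t/(1-t))$. Its fit to a sample can be tested by regressing the sample quantile function on $Q$ and measuring the residual. Such tests were derived from the $L_2$-Wasserstein distance by del Barrio, Cuesta-Albertos, Matr\'an and Rodr\'{\i}guez-Rodr\'{\i}guez \cite{BCMR}, and weighted versions are due to de Wet \cite{W} and Cs\"org\H o \cite{Cs}. For the logistic location family de Wet proposed the weight $6t(1-t)$. Balogh and Krauczi \cite{BK} used it for the location-scale family and found the limiting distribution of the statistic. In their simulations the test was weaker than its competitors, except against Cauchy and Laplace alternatives. The aim of this paper is to find out how much a different weight can gain without losing against any alternative.

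We compare tests by their Pitman efficiency in the limit of small levels. Wieand \cite{Wi} related this limit to the local approximate Bahadur efficiency, and Gregory \cite{Gr} studied efficiency and optimality of quadratic tests in these terms. The closest earlier work is that of de Wet and Humble \cite{WH}, who prove an optimality property of de Wet's weight function for location families in approximate Bahadur efficiency. The alternatives against which a given test is fully efficient are studied in Nikitin's book \cite{Ni}. Numerical efficiencies of several other tests for the logistic location-scale family were obtained by Meintanis, Milo\v sevi\'c and Obradovi\'c \cite{MMO}. They also observe that the treatment of the nuisance parameters affects efficiency, a point that goes back at least to \cite{DKO}. We know of no earlier description of the admissible weights of a quantile correlation test.

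Our main result gives such a description when weights are measures of full support, subject to the usual integrability condition. Modulo the nuisance scores, the directions in which a weight has efficiency one form a space of dimension at most two. The weight cannot be uniformly improved if and only if the dimension equals two. The weight $6t(1-t)$ fails this criterion. For the location family its best improvement puts two thirds of the total mass at the median. For the location-scale family the improvements have atoms at $\frac12\pm\frac1{2\sqrt5}$, with masses in a region bounded by an explicit hyperbola.

Two classical ideas from the theory of vibrations are used: a mass placed at a node of a string leaves the corresponding frequency unchanged, and nodal intervals can be counted by Courant's variational argument \cite{CH}. Double eigenvalues are also a familiar feature of optimal designs in mechanics \cite{OR}. The main new step is Lemma \ref{lem:key}, which excludes a triple eigenvalue.

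Section \ref{sec:eff} defines the tests and their efficiency. Section \ref{sec:adm} characterizes the admissible weights in Theorem \ref{thm:adm}. Section \ref{sec:log} lists the improvements of $6t(1-t)$ in Theorem \ref{thm:log}, and Section \ref{sec:perf} evaluates the gains. Two auxiliary proofs are given in the Appendix.

\section{Weighted quantile correlation tests and their efficiency}\label{sec:eff}

Let $g=G'$ and $J(t)=g(Q(t))$, so that $J(t)=t(1-t)$ in the logistic case. A \emph{weight} is a Borel measure $\mu$ on $(0,1)$ which gives positive mass to every nonempty open interval and satisfies the integrability condition of \cite{Cs},
\begin{equation}\label{eq:int}
\int\frac{t(1-t)}{J^2(t)}\dd\mu(t)<\infty .
\end{equation}
Let $Q_n(t)=X_{\lceil nt\rceil,n}$ be the sample quantile function. The tests for the location family and for the location-scale family reject for large values of
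\[
W_n=\min_a\int(Q_n-Q-a)^2\dd\mu,\qquad
V_n=\frac{\min_{a,b}\int(Q_n-a-bQ)^2\dd\mu}{\min_a\int(Q_n-a)^2\dd\mu},
\]
respectively. Proportional weights give the same test. The statistics of \cite{BK} correspond to
\[
\mathrm d\mu_0=6t(1-t)\dd t .
\]

Let $H$ be the Hilbert space of absolutely continuous functions $y$ on $[0,1]$ with $y(0)=y(1)=0$ and $y'\in L^2$, with inner product $\ip{y}{v}=\int_0^1y'v'\dd t$. The symbols $\|\cdot\|$, $\perp$ and $\dist$ always refer to $H$. Since $y^2(t)\le t(1-t)\|y\|^2$, condition \eqref{eq:int} and dominated convergence show that $H$ is compactly embedded in $L^2(J^{-2}\mu)$.

An \emph{alternative with direction} $y\in H$ is a family $F_\theta$ with $F_0=G$ that is differentiable in quadratic mean at $\theta=0$, with score $y'(G(x))$. Every score has this form. The directions of the nuisance parameters form the space
\[
A=\operatorname{span}\{J\}\qquad\text{or}\qquad A=\operatorname{span}\{J,JQ\}
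\]
for the location or the location-scale family. We write $d=\dim A$ and treat the two cases together. Put
\[
q_\mu(y)=\min_{j\in A}\int\frac{(y-j)^2}{J^2}\dd\mu,\qquad
\lambda(\mu)=\max_{\|y\|=1}q_\mu(y),
\]
and define the \emph{efficiency}
\begin{equation}\label{eq:eff}
e_\mu(y)=\frac{q_\mu(y)}{\lambda(\mu)\dist^2(y,A)}\in(0,1],\qquad y\in H\setminus A .
\end{equation}
This is the usual expression for the local approximate Bahadur efficiency of a quadratic test (compare \cite{Gr,MMO}). The following proposition, proved in Appendix \ref{app:eff}, gives its meaning for our weights, which may have atoms.

\begin{prop}\label{prop:eff}
Let $G$ be logistic, let $\mu$ be a weight, and let $F_\theta$ be an alternative with direction $y\notin A$.
\begin{enumerate}
\item For samples from $F_{\tau/\sqrt n}$, the statistic $nW_n$ (if $d=1$), or $nV_n\min_a\int(Q-a)^2\dd\mu$ (if $d=2$), converges in distribution to $q_\mu(B+\tau y)$, where $B$ is a Brownian bridge.
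\item Fix $0<p<1$. Let $\tau_\alpha>0$ be a value of $\tau$ at which the test of asymptotic level $\alpha$ has limiting power $p$. Let $\tau^0_\alpha$ be the corresponding value for the one-sided efficient score test against $F_\theta$. Then $(\tau_\alpha^0/\tau_\alpha)^2\to e_\mu(y)$ as $\alpha\to0$.
\end{enumerate}
\end{prop}

Thus $e_\mu(y)$ is a limiting ratio of sample sizes. We say that $\tilde\mu$ \emph{improves} $\mu$ if $e_{\tilde\mu}(y)\ge e_\mu(y)$ for all $y\in H\setminus A$, with strict inequality for some $y$. A weight is \emph{admissible} if no weight improves it. These words are used only in this sense; we make no assertion about power at a fixed level.

\section{Admissible weights and their efficient directions}\label{sec:adm}

The results of this section concern the functional \eqref{eq:eff}. They hold for any $G$ with a positive density on $\mathbb R$ such that
\begin{equation}\label{eq:C}
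\begin{gathered}
A\subset H\cap C^2(0,1),\qquad J''<0,\\
(JQ)''/J''\ \text{is strictly increasing if } d=2 .
\end{gathered}
\end{equation}
This covers the logistic, normal and Gumbel distributions, for which the last ratio equals $Q+\sinh Q$, $2Q$ and $Q+e^Q-1$, respectively.

Consider the eigenspace
\[
E(\mu)=\{y\in H: q_\mu(y)=\lambda(\mu)\|y\|^2\}\ne\{0\}.
\]
It is orthogonal to $A$, and for $y\notin A$ we have $e_\mu(y)=1$ exactly when $y\in E(\mu)+A$. Each $y\in E(\mu)$ has a unique decomposition
\begin{equation}\label{eq:dec}
y=u+j,\qquad j\in A,\qquad u\text{ orthogonal to $A$ in }L^2(J^{-2}\mu).
\end{equation}
We call $u$ the \emph{residual} of $y$. Let $Z(\mu)$ be the set of common zeros of the residuals of all $y\in E(\mu)$. Zeros are always counted in the open interval $(0,1)$.

\begin{theorem}\label{thm:adm}
Assume \eqref{eq:C}. For both the location and the location-scale family, every weight $\mu$ has the following properties.
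\begin{enumerate}
\item $\dim E(\mu)\le2$.
\item The weight $\mu$ is admissible if and only if $\dim E(\mu)=2$. If it is not admissible, it is improved by an admissible weight.
\item The set $Z(\mu)$ is finite. The weights that improve $\mu$ are exactly the positive multiples of the measures $\mu+\eta$, where $\eta$ is a nonzero finite positive measure on $Z(\mu)$ such that $\lambda(\mu+\eta)=\lambda(\mu)$.
\end{enumerate}
\end{theorem}

\begin{rem}
By (2), the bound in (1) is attained, and the weights attaining it form the minimal complete class. Interlacing of eigenvalues gives only $\dim E(\mu)\le d+1$. By (3), an improvement always has an atom, so inadmissibility cannot be detected by comparing weight functions alone.
\end{rem}

We begin with some elementary facts. Let $m$ be a positive multiple of $J^{-2}\mu$ for a weight $\mu$, and put
\[
(v,\phi)=\int v\phi\dd m,\qquad L(v,\phi)=\ip v\phi-(v,\phi),\qquad L(v)=L(v,v).
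\]
By the compact embedding, the Fredholm alternative applies to $L$.

\smallskip
(a) If $j\in A\setminus\{0\}$, then each of $j$ and $j''$ has at most $d-1$ zeros and changes sign at a zero. If $d=2$, the zero of either function can be prescribed. Hence a nonzero $v\in H$ which is orthogonal to $A$, either in $H$ or in $L^2(m)$, changes sign at least $d$ times. Here we use
\[
\ip j\phi=-\int_0^1j''\phi\dd t,\qquad \phi\in H .
\]
This identity, with absolute convergence, follows for $\phi\ge0$ by monotone convergence from the compactly supported functions $(\phi-\varepsilon)_+$, since $j''$ has constant sign near each endpoint. By uniform boundedness, $\phi\mapsto\int_Ij''\phi\dd t$ is continuous on $H$ for every interval $I$. The same truncation shows that two nonzero concave functions in $H$ have a positive inner product.

\smallskip
(b) Call $f\in H$ a \emph{null function} if $L(f,\cdot)=0$, that is, if $-f''=fm$ as measures. At a zero $z$ of $f$ the measure $f''$ has no atom, so $f'(z)$ exists. If also $f'(z)=0$, then $f=0$ by uniqueness for the Volterra equation $f(t)=-\int_z^t(t-r)f(r)\dd m(r)$. So the zeros of a nonzero null function are simple and isolated. At such a zero, integration by parts gives
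\begin{equation}\label{eq:cut}
L(f\one_{(0,z)},\phi)=f'(z)\phi(z)=-L(f\one_{(z,1)},\phi),\qquad\phi\in H .
\end{equation}
Taking $\phi$ null, we see that every null function then vanishes at $z$, and is therefore a multiple of $f$.

\begin{lemma}\label{lem:key}
Let $f\perp A$ be a null function with exactly $d$ zeros. Suppose that $u\in H$ and $j\in A$ satisfy
\begin{equation}\label{eq:res}
L(u,\phi)=-\ip j\phi\quad\text{for all }\phi\in H,\qquad u+j\perp A .
\end{equation}
If $u$ vanishes at a zero of $f$, then $j=0$.
\end{lemma}

\begin{proof}
The first part of \eqref{eq:res} says that $-u''=um+j''$. Let $z_1$ be a common zero of $u$ and $f$. By \eqref{eq:cut},
\begin{equation}\label{eq:orth}
\int_0^{z_1}fj''\dd t=L(u,f\one_{(0,z_1)})=0 .
\end{equation}
For $d=1$ this gives $j=0$.

Let $d=2$ and suppose that $j\neq0$. The properties in (a) are invariant under $t\mapsto1-t$, so we may assume that the other zero $z_2$ of $f$ exceeds $z_1$. Normalize the signs of $f$ to be $+,-,+$. By \eqref{eq:orth}, $j''$ has its zero $\zeta$ in $(0,z_1)$. Changing the signs of $u$ and $j$ if necessary, we have $j''>0$ on $(0,\zeta)$ and $j''<0$ on $(\zeta,1)$. The function $u$ is differentiable at its zero $z_1$. Subtracting a multiple of $f$ from $u$ preserves \eqref{eq:res}, so we may assume that $u'(z_1)=0$.

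The Wronskian $u'f-uf'$ vanishes at $z_1$ and has derivative $-fj''$. Hence, by \eqref{eq:orth},
\[
(u'f-uf')(t)=-\int_{z_1}^tfj''\dd r=-\int_0^tfj''\dd r .
\]
The last expression is nonpositive for $t\le\zeta$, and the middle one is nonpositive for $\zeta\le t\le z_2$. Thus $u/f$ is nonincreasing on $(0,z_1)$ and on $(z_1,z_2)$, and it tends to $0$ at $z_1$. It follows that
\begin{equation}\label{eq:upos}
u\ge0\quad\text{on }[0,z_2].
\end{equation}

Next we construct a similar pair at the other end. Choose $k\in A\setminus\{0\}$ with $\int_{z_2}^1fk''\dd t=0$. The zero of $k''$ lies in $(z_2,1)$, and we fix the sign so that $k''<0$ on $(0,z_2]$. Since $f$ spans the null functions and $f\perp k$, there is $v\in H$ with $L(v,\cdot)=-\ip k\cdot$. By \eqref{eq:cut}, $v(z_2)=0$. Subtracting a multiple of $f$ we arrange that $v'(z_2)=0$. The mirror image of the Wronskian argument gives $v\ge0$ on $[z_1,1]$.

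Put $u_1=u\one_{(0,z_1)}$ and $v_1=v\one_{(z_2,1)}$. The values and first derivatives vanish at the cutting points, so
\begin{equation}\label{eq:concave}
\begin{aligned}
-(j+u_1)''&=u_1m-j''\one_{(z_1,1)},\\
-(k+v_1)''&=v_1m-k''\one_{(0,z_2)} .
\end{aligned}
\end{equation}
The right sides are nonzero positive measures. Therefore $j+u_1$ and $k+v_1$ are nonzero concave functions, and $\ip{j+u_1}{k+v_1}>0$.

The second equation in \eqref{eq:concave} also gives $L(v_1,\phi)=\int_{z_2}^1k''\phi\dd t$ for $\phi\in H$. With $\phi=u$ we get $-\int_{z_2}^1k''u\dd t=\ip j{v_1}$. Split $\ip uk=-\int_0^1k''u\dd t$ at $z_1$ and $z_2$. Using \eqref{eq:upos} and $\ip{u_1}{v_1}=0$, we obtain
\begin{align*}
\ip{u+j}k&=\ip jk+\ip{u_1}k-\int_{z_1}^{z_2}k''u\dd t+\ip j{v_1}\\
&\ge\ip{j+u_1}{k+v_1}>0 .
\end{align*}
This contradicts $u+j\perp A$.
\end{proof}

For the rest of the section we scale $\mu$ so that $\lambda(\mu)=1$, and take $m=J^{-2}\mu$. The nonnegative form $\|\cdot\|^2-q_\mu$ has kernel $E(\mu)$. So for $y\in E(\mu)$, decomposed as in \eqref{eq:dec},
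\begin{equation}\label{eq:euler}
\ip y\phi=(u,\phi)\quad\text{for all }\phi\in H,\qquad\text{that is,}\quad -y''=um .
\end{equation}
In particular $u$ and $j$ satisfy \eqref{eq:res}, and $u\ne0$ if $y\ne0$. We need one more fact.

\smallskip
(c) A subspace of $H$ of dimension $d+1$ on which $L\le0$ contains a nonzero null function. Indeed, it contains some $v\ne0$ orthogonal to $A$ in $L^2(m)$. Then $q_\mu(v)=(v,v)\ge\|v\|^2$. So $v$ belongs to $E(\mu)$ and is its own residual, and \eqref{eq:euler} applies.

\begin{lemma}\label{lem:zeros}
The residual of a nonzero $y\in E(\mu)$ has finitely many zeros. For every $z\in(0,1)$, the space $E_z$ of those $y\in E(\mu)$ whose residual vanishes at $z$ has dimension at most one.
\end{lemma}

\begin{proof}
Unit vectors of $H$ supported in intervals of length tending to zero converge weakly to zero. By the compact embedding, $L$ is therefore positive definite on the functions supported in any sufficiently short interval. Divide $[0,1]$ into finitely many such intervals, on each of which $j''$ does not change sign.

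Suppose that one of them contains three zeros $a<b<c$ of $u$, and that, say, $j''\ge0$ there. For $\phi=\min(u,0)\one_{(a,c)}$ we have $L(\phi)=L(u,\phi)=\int j''\phi\dd t\le0$, so $\phi=0$. Thus $u\ge0$ on $[a,c]$, and $-u''=um+j''$ shows that $u$ is concave there. Since $u(b)=0$, it vanishes on $[a,c]$. Then $j''=0$ on $(a,c)$, so $j=0$, and $u=0$ by (b). This contradiction proves the first assertion.

Now suppose that $\dim E_z\ge2$. We first find $f\in H\setminus\{0\}$ and $\epsilon\in\{0,1\}$ such that
\begin{equation}\label{eq:f}
L(f,\phi)=\epsilon\,\phi(z)\quad\text{for all }\phi\in H,\qquad f\perp A,
\end{equation}
where $\epsilon=1$ only if there is no nonzero null function. There are two cases.

\emph{Case 1: some nonzero $y\in E_z$ has $j=0$.} Take $f=y$ and $\epsilon=0$.

\emph{Case 2: the map $y\mapsto j$ is injective on $E_z$.} Then it maps $E_z$ onto $A$. If a nonzero null function exists, take it as $f$, with $\epsilon=0$. Otherwise solve the equation in \eqref{eq:f} with $\epsilon=1$. For every $y=u+j\in E_z$ we have $\ip jf=-L(u,f)=-\epsilon u(z)=0$. Hence $f\perp A$.

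By (a), the set $\{f\neq0\}$ has at least $d+1$ components. The restrictions $f_i$ of $f$ to these components, extended by zero, are $L$-orthogonal and satisfy $L(f_i)=\epsilon f_i(z)$. If $\epsilon=1$, then (c) forces $f(z)>0$. Thus $f$ is a null function for the positive measure
\[
\tilde m=m\quad(\epsilon=0),\qquad \tilde m=m+\delta_z/f(z)\quad(\epsilon=1),
\]
and its zeros are isolated. If there were at least $d+2$ components, we could apply (c) to the span of $d+1$ of the $f_i$ vanishing at $z$. This would give a nonzero null function vanishing on an interval, contrary to (b). So $f$ has exactly $d$ zeros.

Finally, there is $y=u+j\in E_z$ with $j\ne0$ such that $u$ vanishes at a zero of $f$. In Case 1 we have $f(z)=0$, and by (b) any $y\in E_z$ which is not a multiple of $f$ will do. In Case 2 it suffices to impose one linear condition on $E_z$. Since $u(z)=0$, relation \eqref{eq:res} remains true with $\tilde m$ in place of $m$. This contradicts Lemma \ref{lem:key}.
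\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adm}]
The space $E_z$ has codimension at most one in $E(\mu)$. So Lemma \ref{lem:zeros} proves (1). It also shows that $Z(\mu)$ is finite, and empty if $\dim E(\mu)=2$.

We turn to (3). Let $e_{\tilde\mu}\ge e_\mu$, scale $\tilde\mu$ so that $\lambda(\tilde\mu)=1$, and put $\tilde m=J^{-2}\tilde\mu$. Then $q_\mu\le q_{\tilde\mu}\le\|\cdot\|^2$, and hence $E(\mu)\subset E(\tilde\mu)$. The two residuals of a nonzero $y\in E(\mu)$ are $u$ and $u-k$, with $k\in A$. By \eqref{eq:euler},
\[
um=(u-k)\tilde m .
\]
Both measures charge every interval, so $u$ and $u-k$ cannot have opposite signs at any point. Consequently $k$ vanishes wherever $u$ changes sign. By (a) there are at least $d$ such points, and $k=0$. As this holds for every $y$, the measure $\eta=\tilde\mu-\mu$ is concentrated on $Z(\mu)$.

Fix $z\in Z(\mu)$ and take $v\in H$ with $v(z)=J(z)$ and $v=0$ at the other points of $Z(\mu)$. By modifying $v$ on an interval disjoint from $Z(\mu)$, we can make it orthogonal to $A$ in $L^2(m)$. Then
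\[
(v,v)=q_\mu(v)\le q_{\tilde\mu}(v)\le(v,v)+\eta\{z\},
\]
so $\eta\ge0$. If $\tilde\mu$ improves $\mu$, then clearly $\eta\ne0$.

Conversely, let $\tilde\mu=\mu+\eta$ be as in (3), with $\eta\{z\}>0$. Then $e_{\tilde\mu}\ge e_\mu$. Choose $v$ as above, but orthogonal to $A$ in $L^2(\tilde m)$. Then $q_{\tilde\mu}(v)=(v,v)+\eta\{z\}>q_\mu(v)$. This proves (3), and shows that a weight with $\dim E(\mu)=2$ is admissible.

It remains to treat the case where $E(\mu)$ is spanned by a single $y=u+j$. Now $Z(\mu)$ is the zero set of $u$, and it has at least $d$ points. For $a\ge0$ put
\[
\mu^{a}=\mu+a\sum_{z\in Z(\mu)}\delta_z,\qquad
\Lambda(a)=\max\{q_{\mu^a}(v):\|v\|=1,\ v\perp y\}.
\]
The added atoms affect neither \eqref{eq:dec} nor \eqref{eq:euler}. So $y$ remains an eigenvector with eigenvalue $1$, and $\lambda(\mu^a)=\max(1,\Lambda(a))$. The form $q_{\mu^a}$ depends continuously on $a$ in norm, so $\Lambda$ is continuous. Also $\Lambda(0)<1$.

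The function $u$ changes sign at least $d$ times, and $j''$ at most $d-1$ times. Hence the restriction $v$ of $u$ to some component of $\{u\ne0\}$ satisfies $L(v)=\int j''v\dd t\le0$. This $v$ vanishes on $Z(\mu)$, whereas no nonzero element of $A$ does. So the minimizer in the definition of $q_{\mu^a}(v)$ tends to zero as $a\to\infty$, and
\[
\lim_{a\to\infty}q_{\mu^a}(v)=(v,v)\ge\|v\|^2>\dist^2(v,A).
\]
The last inequality holds because $v$ has constant sign and so is not orthogonal to $J$. Thus $\Lambda(a)>1$ for large $a$, and $\Lambda(a)=1$ for some $a>0$. For this value, $\lambda(\mu^a)=1$ and $\dim E(\mu^a)=2$. So $\mu^a$ is admissible and improves $\mu$.
\end{proof}

\section{Explicit improvements for the logistic families}\label{sec:log}

We return to the distribution \eqref{eq:logistic} and the weight $\mu_0$. Put
\begin{gather*}
t_\pm=\frac12\pm\frac1{2\sqrt5},\qquad x_0=Q(t_+)=\ln\frac{3+\sqrt5}2,\qquad \nu=\frac{\pi^2}3-2,\\
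\gamma=x_0+3\sqrt5,\qquad \beta=\frac{10\pi^2+75}{6\gamma^2}=0.4920\ldots
\end{gather*}

\begin{theorem}\label{thm:log}
Up to positive factors, the weights that improve $\mu_0$ are the following.
\begin{enumerate}
\item For the logistic location family they are $\mu_0+a\delta_{1/2}$ with $0<a\le2$. The only admissible one is
\[
\mu_l=\mu_0+2\delta_{1/2}.
\]
\item For the logistic location-scale family they are $\mu_0+a_-\delta_{t_-}+a_+\delta_{t_+}$, where $a_\pm\ge0$ and $\sigma=a_-+a_+$ satisfy
\begin{equation}\label{eq:region}
0<\sigma\le\beta,\qquad (a_+-a_-)^2\le(5-\sigma)(\beta-\sigma).
\end{equation}
Such a weight is admissible exactly when the last inequality is an equality. The only symmetric admissible one is
\[
\mu_{l,s}=\mu_0+\frac\beta2\,(\delta_{t_-}+\delta_{t_+}).
\]
\end{enumerate}
\end{theorem}

\begin{rem}
The new statistics are as easy to compute as the old ones. An atom at $t$ adds the single point $(Q(t),X_{\lceil nt\rceil,n})$ to the weighted regression that defines $W_n$ or $V_n$.
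\end{rem}

The next lemma reduces the condition on $\lambda$ in Theorem \ref{thm:adm} to a $d\times d$ matrix inequality. The \emph{index} of a quadratic form is the largest dimension of a subspace on which it is negative definite.

\begin{lemma}\label{lem:crit}
Let $\mu$ be a weight with a continuous density, and let $m=\kappa J^{-2}\mu$ with $\kappa>0$. Suppose that $L$ has index $d$ and a null function $f\perp A$ with exactly $d$ zeros $z_1,\dots,z_d$. Let $S:A\to H$ be a linear map with $L(Sj,\cdot)=\ip j\cdot$. For $a_i\ge0$ put $\tilde\mu=\mu+\sum_i a_i\delta_{z_i}$ and
\[
N(j)=-\int\frac{j\,Sj}{J^2}\dd\mu-\sum_{i=1}^da_i\left(\frac{Sj(z_i)}{J(z_i)}\right)^2,\qquad j\in A .
\]
Then $\lambda(\tilde\mu)=1/\kappa$ if and only if $N\ge0$. In that case $\dim E(\tilde\mu)=1+\dim\ker N$.
\end{lemma}

The proof is in Appendix \ref{app:crit}.

\begin{proof}[Proof of Theorem \ref{thm:log}]
Write $s=2t-1$. With the Jacobi polynomials $P^{(1,1)}_{k-1}$, the functions $y_k=JP_{k-1}^{(1,1)}(s)$, $k\ge1$, satisfy
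\[
-y_k''=k(k+1)\,y_k/J
\]
(see \cite{AD} and \cite[Section 4]{BK}). They form an orthogonal basis of $H$, their derivatives being multiples of the Legendre polynomials in $s$. Take $m=\kappa J^{-2}\mu_0$ with $\kappa=d$, so that $\mathrm dm=(d+1)(d+2)J^{-1}\dd t$. Then $L$ has index $d$ and the null function
\[
f=Js\quad(d=1),\qquad f=J(5s^2-1)\quad(d=2).
\]
Its zeros are $1/2$ and $t_\pm$, respectively. We have $f\perp J=y_1$, and for $d=2$ also $f\perp JQ$ by parity. So Lemma \ref{lem:crit} applies. Since $L(J,\cdot)=(1-3\kappa)\ip J\cdot$, we may take $SJ=J/(1-3\kappa)$.

For $d=1$ this gives
\begin{equation}\label{eq:N1}
N(J)=\frac12-\frac a4 .
\end{equation}

For $d=2$ we have $SJ=-J/5$. Put $\rho=Q-6JQ-3s$. The identities
\[
(J^2Q)''=(2-12J)Q-3s,\qquad (Js)''=-6s
\]
give $(J\rho-JQ)''=-12\rho$. So we may take $S(JQ)=J\rho$. Since $J(t_\pm)=1/5$, we have $\rho(t_\pm)=\mp\gamma/5$. Moreover,
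\[
\int Q^2\dd\mu_0=\nu,\qquad\int JQ^2\dd\mu_0=\frac15\Bigl(\nu-\frac12\Bigr),\qquad\int sQ\dd\mu_0=\frac12 .
\]
The first two values follow because the logit of a Beta$(k,k)$ variable has variance $2\sum_{i\ge k}i^{-2}$, and the third follows by parts. Hence
\[
-\int\rho Q\dd\mu_0=\frac{\pi^2}{15}+\frac12=\frac{\beta\gamma^2}{25}.
\]
The mixed integrals vanish by parity, and we obtain
\[
25N(bJ+cJQ)=5b^2+\beta\gamma^2c^2-a_+(b+\gamma c)^2-a_-(b-\gamma c)^2 .
\]
In the variables $(b,\gamma c)$ this form has the matrix
\begin{equation}\label{eq:N2}
\begin{pmatrix}5-\sigma&a_--a_+\\ a_--a_+&\beta-\sigma\end{pmatrix}.
\end{equation}

Without atoms, \eqref{eq:N1} and \eqref{eq:N2} are positive definite. So $\lambda(\mu_0)=1/d$, and $E(\mu_0)$ is spanned by $f$, which is its own residual. By Theorem \ref{thm:adm} and Lemma \ref{lem:crit}, the improvements are given by the nonzero choices of masses at the zeros of $f$ for which $N\ge0$. They are admissible exactly when $N$ is singular. Both assertions now follow from \eqref{eq:N1} and \eqref{eq:N2}.
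\end{proof}

\begin{rem}
Theorem \ref{thm:adm} and Lemma \ref{lem:crit} use \eqref{eq:int} only through the compact embedding. They therefore apply to the functional \eqref{eq:eff} for the normal location-scale family with Lebesgue weight, the setting of \cite{BCMR}. There the functions $y_k=J\,\mathrm{He}_{k-1}(Q)$, with $\mathrm{He}_k$ the Hermite polynomials, form an orthogonal basis of $H$ and satisfy $-y_k''=ky_k/J^2$. We get $\kappa=3$, $SJ=-J/2$ and $S(JQ)=-2JQ$. The improvements have atoms at $G(\pm1)$ and are given by \eqref{eq:region} with $2$ and $1/2$ in place of $5$ and $\beta$. In particular, two atoms of mass $1/4$ give an admissible improvement. The statistic needs centering in this case, and Proposition \ref{prop:eff} is not asserted for it.
\end{rem}

\section{Performance of the improved tests}\label{sec:perf}

\subsection{The largest possible gains}

For $y\in H$, let $r$ be the residual of $y/J$ after regression in $L^2(\mu_0)$ on $1$ (if $d=1$) or on $1$ and $Q$ (if $d=2$). Put $r_\pm=(r(t_+)\pm r(t_-))/2$. Minimizing over the regression coefficients gives, for $d=1$ and $d=2$ respectively,
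\begin{align}
q_{\mu_l}(y)&=q_{\mu_0}(y)+\tfrac23\,r^2(1/2),\label{eq:gain1}\\
q_{\mu_{l,s}}(y)&=q_{\mu_0}(y)+\frac\beta{1+\beta}\,r_+^2+\frac{\beta\nu}{\nu+\beta x_0^2}\,r_-^2 .\label{eq:gain2}
\end{align}
With $B$ in place of $y$, these formulas also give the new limiting null distributions in Proposition \ref{prop:eff}.

\begin{cor}\label{cor:best}
Let $G$ be logistic, and let $\mu$ be a weight that improves $\mu_0$.
\begin{enumerate}
\item For the location family, $e_\mu(y)\le e_{\mu_l}(y)\le e_{\mu_0}(y)+\frac23$ for all $y\notin A$. The second inequality is an equality for $y(t)=\min(t,1-t)$.
\item For the location-scale family, $e_\mu(y)\le e_{\mu_{l,s}}(y)$ whenever $y\notin A$ and $y(1-t)=-y(t)$. This includes all alternatives symmetric about zero.
\end{enumerate}
\end{cor}

\begin{proof}
The first inequality in (1) follows from Theorem \ref{thm:log}, because $q_\mu$ is nondecreasing in $\mu$. Next,
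\[
r(1/2)=4y(1/2)-6\int_0^1y\dd t=\ip y{y_*},\qquad y_*=2\min(t,1-t)-3J .
\]
Direct calculation gives $y_*\perp J$ and $\|y_*\|=1$. So the second inequality and its case of equality follow from \eqref{eq:gain1} and the Cauchy--Schwarz inequality.

In (2), $q_\mu(y)$ is a symmetric function of $(a_-,a_+)$. As a minimum of nondecreasing affine functions, it is concave and nondecreasing. Its maximum on the region \eqref{eq:region} is therefore attained at $a_\pm=\beta/2$.
\end{proof}

\subsection{Efficiency against some alternatives}

For the location family, \eqref{eq:gain1} raises the efficiency from $1/2$ to $19/24$ in the skew direction $J(5s^2-1)$. In the direction $J|s|$ it raises the efficiency from $19/49$ to $1$. So the two fully efficient directions of $\mu_l$ are $Js$ and $J|s|$, modulo $A$.

Table \ref{tab} treats four symmetric directions for the location-scale family. The first is that of Tukey's lambda family, with quantile function $(t^\theta-(1-t)^\theta)/\theta$. The second is that of the generalized logistic densities proportional to $g^{1+\theta}$. The last two have the second and fourth Legendre polynomials as scores. The entries are rounded values of \eqref{eq:eff} and \eqref{eq:gain2}, in which all integrals reduce to derivatives of the beta function.

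\begin{table}[ht]
\caption{Efficiencies of the original and the improved location-scale test. Directions are given up to a constant factor.}\label{tab}
\begin{tabular}{lccccc}
\hline\noalign{\smallskip}
$y$ & $q_{\mu_0}(y)$ & $|r_-|$ & $\dist^2(y,A)$ & $e_{\mu_0}$ & $e_{\mu_{l,s}}$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$JQ\ln J$ & 0.681 & 0.658 & 4.52 & 0.30 & 0.37\\
$t\ln t-(1-t)\ln(1-t)$ & 0.00230 & 0.0422 & 0.0108 & 0.43 & 0.55\\
$Js$ & 0.00618 & 0.0741 & 0.0252 & 0.49 & 0.65\\
$J(7s^3-3s)$ & 0.520 & 0.815 & 1.64 & 0.63 & 0.93\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

In these directions the two atoms raise the efficiency by about $23$ to $46$ percent, and there is no loss in any direction. By Corollary \ref{cor:best}, a weight that does better than $\mu_{l,s}$ in any row of the table is less efficient than the weight of \cite{BK} against some other alternative.

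\appendix

\section{Proof of Proposition \ref{prop:eff}}\label{app:eff}

Samples from $F_{\tau/\sqrt n}$ are contiguous to samples from $G$. Their empirical process, centered at $G$ and composed with $Q$, converges weakly in the supremum norm to $B+\tau y$ \cite[Section 3.10]{VW}. By the delta method for the inverse map \cite[Section 3.9]{VW},
\begin{equation}\label{eq:qp}
\sqrt n\,(Q_n-Q)\ \xrightarrow{\ \mathcal D\ }\ -(B+\tau y)/J
\end{equation}
in the supremum norm on each interval $[\varepsilon,1-\varepsilon]$.

Under $G$, the order statistic $X_{k,n}$ is distributed as $\ln\Gamma_k-\ln\Gamma'_{n+1-k}$, with independent gamma variables of the indicated shapes. Let $\psi$ be the digamma function. For $a>0$ with $k-1\le a\le k$,
\[
E(\ln\Gamma_k-\ln a)^2=\psi'(k)+(\psi(k)-\ln a)^2\le C/a
\]
with an absolute constant $C$. For $k\ge2$ this follows from $\psi'(k)\le1/(k-1)$ and $\ln(k-1)<\psi(k)<\ln k$. For $k=1$ it follows from the boundedness of $a\ln^2a$ on $(0,1]$. Taking $a=nt$ and $a=n(1-t)$ for the two gamma variables, we obtain
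\[
nE(Q_n(t)-Q(t))^2\le\frac{2C}{t(1-t)},\qquad0<t<1 .
\]
By \eqref{eq:int}, for every sequence $\varepsilon_n\to0$ the $\mu$-integral of $n(Q_n-Q)^2$ outside $[\varepsilon_n,1-\varepsilon_n]$ tends to zero in probability under $G$. By contiguity the same holds under $F_{\tau/\sqrt n}$. The limit in \eqref{eq:qp} belongs to $L^2(\mu)$ almost surely, so \eqref{eq:qp} holds in $L^2(\mu)$. The continuous mapping theorem gives (1).

Expanding $B$ in an orthonormal basis of $H$ that diagonalizes $q_\mu$, we see that $q_\mu(B)$ is distributed as $\sum_i\lambda_iZ_i^2$. Here the $Z_i$ are independent standard normal variables, $\sum_i\lambda_i<\infty$ and $\max_i\lambda_i=\lambda(\mu)$. Its upper $\alpha$-quantile therefore satisfies $c_\alpha\sim2\lambda(\mu)\ln(1/\alpha)$: the largest term gives the lower bound, and Chernoff's inequality gives the upper bound. Since $\sqrt{q_\mu}$ is a seminorm,
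\[
\left|\sqrt{q_\mu(B+\tau y)}-\tau\sqrt{q_\mu(y)}\right|\le\sqrt{q_\mu(B)},\qquad\tau\ge0 .
\]
It follows that $\tau_\alpha\sqrt{q_\mu(y)}=\sqrt{c_\alpha}+O(1)$.

The efficient score test has limiting power $1-\Phi(z_\alpha-\tau\dist(y,A))$, where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. So $(\tau_\alpha^0)^2\dist^2(y,A)\sim2\ln(1/\alpha)$, and (2) follows. \qed

\section{Proof of Lemma \ref{lem:crit}}\label{app:crit}

Put $c_i=\kappa a_i/J^2(z_i)$ and $\tilde m=m+\sum_ic_i\delta_{z_i}$, and let $\tilde L$ be the form associated with $\tilde m$. The function $f$ is null for $\tilde L$, and by (b) it spans the kernel of $\tilde L$.

For smooth $v$ with compact support in $\{f\ne0\}$, integration by parts gives
\[
\tilde L(v)=L(v)=\int_0^1f^2\bigl((v/f)'\bigr)^2\dd t\ge0 .
\]
By density, $\tilde L\ge0$ on the subspace where all $v(z_i)=0$, which has codimension $d$. Since also $\tilde L\le L$, the index of $\tilde L$ is exactly $d$.

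The functions $R_i=f\one_{(0,z_i)}/f'(z_i)$ vanish at all zeros of $f$, and $L(R_i,\phi)=\phi(z_i)$ by \eqref{eq:cut}. Therefore
\[
\tilde Sj=Sj+\sum_ic_i\,Sj(z_i)R_i
\]
satisfies $\tilde L(\tilde Sj,\cdot)=\ip j\cdot$. We have $\ip j{R_i}=L(Sj,R_i)=Sj(z_i)$ and $\|j\|^2=L(Sj,j)$. Hence
\[
\|j\|^2-\ip j{\tilde Sj}=-(j,Sj)-\sum_ic_i\,(Sj(z_i))^2=\kappa N(j).
\]

Consider the quadratic form $\Psi(y,j)=\|y\|^2-\int(y-j)^2\dd\tilde m$ on $H\times A$, and let $P$ be the orthogonal projection onto $A$ in $L^2(\tilde m)$. Completing the square in two ways gives
\begin{align*}
\Psi(y,j)&=\bigl[\|y\|^2-\kappa q_{\tilde\mu}(y)\bigr]-\int(j-Py)^2\dd\tilde m\\
&=\tilde L(y-j+\tilde Sj)+\kappa N(j).
\end{align*}
Each line is a direct sum of two forms after an invertible linear change of variables. The last term of the first line has index $d$ and trivial kernel. Comparing the two lines, we find that $\|\cdot\|^2-\kappa q_{\tilde\mu}$ has the same index as $N$, and that its kernel has dimension $1+\dim\ker N$. Finally, $\lambda(\tilde\mu)=1/\kappa$ means exactly that this form is nonnegative and has a nontrivial kernel, which is then $E(\tilde\mu)$. \qed

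\end{document}
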